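# Bandits for Taxonomies: A One-sided Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *Multi-level* policy of Pandey, Agarwal, Chakrabarti and Josifovski, which learns a matching between two taxonomies by running one bandit inside another. We give a short proof that it is asymptotically optimal for every choice of its switching parameters. The main step is deterministic: if one arm sustains a given click rate, so does the bandit containing it, whatever the other arms do. We apply this twice, starting from the best cell. The only outside result needed for almost sure convergence is the strong law of large numbers for coin tosses.

## 1 Introduction

Suppose web pages arrive one at a time, and each must be shown an ad whose click probability is unknown. When pages and ads are both arranged in taxonomies, one can first choose a group of ads and then choose within the group. Pandey et al. [11] proposed such a policy, called *Multi-level*. Their main theorem (Theorem 3.1 of [11]) says that it converges to the optimal matching.

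Three features keep this from being a consequence of the classical analysis of *UCB1* [2]:

- *Drifting rewards:* An arm of the outer bandit is itself a learner, so its rewards are neither independent nor identically distributed.
- *Moving priors:* The inner bandit shrinks its estimates toward a prior that is refitted as data arrive.
- *Switching:* The outer bandit pools data across page-classes unless a statistical test passes, and the outcome of that test can change in both directions.

The proof in [11] has four steps. All arms are pulled infinitely often. The switch occurs. By the regret theorem for *UCB1*, the observed rate of each outer arm converges. Finally, the outer bandit finds the best arm. The third step reads a bound on expected regret as a bound on sample paths, and the fourth, which has to deal with the drift, is stated without an argument.

**1.1 Our contributions.** We give a complete proof from two short deterministic lemmas, one for the bandits and one for the switch. It is simpler than the proof in [11], and than the analyses of nested bandits reviewed in Section 4, in the following ways:

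- It uses no regret theorem and no concentration inequality.
- It never shows that all arms are pulled infinitely often.
- It never finds the limiting rates of the competing outer arms. A lower bound along one path of the taxonomy is enough.
- One inequality covers both stages, the drift and the moving priors.

Section 2 gives the notation and the idea, and Section 3 states the policy and the theorem. Section 4 reviews related work and Section 5 discusses the hypotheses. The proof is in the appendix.

## 2 Overview

**2.1 The bandit formulation.** There are finitely many page-classes and ad-classes, and each collection is partitioned into groups. A *cell* $ij$ pairs page-class $s_i$ with ad-class $a_j$. A *block* consists of the cells pairing one page-class group with one ad-class group. In each round some $s_i$ arrives and the policy pulls a cell $ij$. The order of arrivals is arbitrary.

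Successive pulls of cell $ij$ reveal successive terms of an i.i.d. Bernoulli sequence with mean $p_{ij}$, the click-through rate (CTR). The model of [11] draws the CTRs from beta distributions, so they are positive with probability one. We allow any values $p_{ij}\in(0,1]$, including ties, and put $p_i^*=\max_j p_{ij}$.

For a set $U$ of cells, $N_U$ and $S_U$ count its pulls and clicks so far. Its estimated coefficient of variation is

$$CV_U=\sqrt{\frac{1-S_U/N_U}{S_U}}\ \le\ \frac1{\sqrt{S_U}}, \tag{2.1}$$

with $CV_U=\infty$ when $S_U=0$.

Given $s_i$, let $B_1,\dots,B_{k_2}$ be the blocks of its page-class group, one for each ad-class group. The *row* $R_J$ consists of the cells of $s_i$ in $B_J$. Write $B_+=\bigcup_J B_J$ and $R_+=\bigcup_J R_J$.

**2.2 High-level description of the proof.** Fix a target rate $q$ slightly below $p_i^*$, and call $qN_V-S_V$ the *shortfall* of an arm $V$. One good arm eventually keeps its priority above $q$. From then on an arm can be pulled only if its own priority exceeds $q$, and this condition says that its shortfall is small. Shortfalls add, so the whole bandit has a small shortfall. It is therefore a good arm for the bandit above it.

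## 3 The Multi-level Policy

**3.1 Estimation Step.** Each block has a fitted prior mean $\alpha\in[0,1]$ and an effective sample size $\gamma\ge0$, with $\gamma=0$ when the fit is rejected. The acceptance test is left open in [11], whose proof takes $\gamma$ to be constant (see its Lemma 6.3). We need only that $\gamma\le G$ for some finite $G$, which may depend on the sample path. Otherwise $\alpha$ and $\gamma$ may change arbitrarily from round to round.

**3.2 Allocation Step.** All choices made by the policy have the same form. A set $U$ of cells is partitioned into $m$ *arms*, and the policy picks an arm $V$ of highest *priority*

$$\frac{S_V+\gamma\alpha}{N_V+\gamma}+\sqrt{\frac{2\ln(N_U+m\gamma)}{N_V+\gamma}}. \tag{3.1}$$

The priority is $+\infty$ if $N_V+\gamma=0$. Ties, and the choice when $N_U=0$, are settled arbitrarily. Taking $\gamma=0$ gives *UCB1*.

POLICY 1. (*Multi-level*$(\tau,r)$ [11]) Fix a threshold $\tau>0$ and a rank $r\in\{1,\dots,k_2\}$. Pull each block once. Afterwards, when $s_i$ arrives:

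- *First stage.* If the value of rank $r$ among $CV_{B_1},\dots,CV_{B_{k_2}}$ is at most $\tau$, choose $J$ at *row level*, using (3.1) with $U=R_+$ and arms $R_J$. Otherwise choose $J$ at *block level*, with $U=B_+$ and arms $B_J$. In both cases $\gamma=0$.
- *Second stage.* Pull the cell chosen by (3.1) with $U=R_J$, its cells as arms, and the current $\alpha,\gamma$ of $B_J$.

As in [11], asymptotic optimality concerns the long-run share of pulls, since exploration never stops.

THEOREM 3.1. *For every $\tau>0$ and every rank $r$,* Multi-level *is asymptotically optimal. That is, with probability one, every page-class $s_i$ that arrives infinitely often satisfies*

$$\frac{S_{R_+}}{N_{R_+}}\to p_i^*\qquad\text{and}\qquad\frac{N_{ij}}{N_{R_+}}\to0\ \text{ whenever }p_{ij}<p_i^*.$$

*Proof.* See the appendix.

Summing over page-classes, the regret $\sum_{ij}(p_i^*-p_{ij})N_{ij}$ after $n$ rounds is $o(n)$ almost surely. By bounded convergence its expectation is also $o(n)$.

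## 4 Related Work

The policy and the theorem are due to Pandey et al. [11], as is the plan of treating the switch separately. We know of no other proof for this policy. Comparing the chosen arm's priority with that of a best arm is the optimism argument used by Auer et al. [2], and bounding an arm through its last pull is a textbook device [13]. Cowan and Katehakis [4] analyze an index policy path by path from the strong law alone, and Fan and Glynn [7] prove a strong law for the regret of UCB. We borrow this viewpoint, which they use for a single bandit.

Nested *UCB1* is the basis of the UCT algorithm of Kocsis and Szepesvári [10], whose analysis carries concentration bounds for drifting rewards up a tree. Shah et al. [12] identify a gap in that analysis and prove such bounds for a polynomial bonus instead. Guo et al. [8] give regret bounds for layers of UCB experts. The closest result is that of Dong et al. [6], who prove that the value estimates of Monte Carlo UCB converge almost surely in a class of episodic decision processes. The row-level policy without shrinkage is a two-step case of that algorithm. Their theorem identifies the limit of every action value and does not address the switch or the priors. We prove only a one-sided bound for the best cell and the two sets above it.

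Another related line combines bandit algorithms. Cutkosky et al. [5] need a guarantee for just one of the base algorithms, and Abbasi-Yadkori et al. [1] measure each base algorithm's realized rewards against a common optimistic value. Both ideas appear in Lemma A.1. These papers, like Kao et al. [9], obtain finite-time bounds by building the inner regret bound into the outer rule. Our observation is that the asymptotic statement needs neither an inner regret bound nor a change to the rule.

## 5 Discussion

We used two conditions that the proof in [11] also uses: positive CTRs, which its Lemma 6.2 needs for $CV_U\to0$, and bounded prior weight, which weakens its constant $\gamma$. Neither can simply be deleted.

*Zero CTRs.* Take two page-classes in one group, arriving by fair coin tosses, and three ad-classes in separate groups. Let the CTRs be $(1,0,0)$ and $(0,1,0)$, let $r$ select the largest $CV$, and break ties in a fixed order. The third block never gets a click, so the policy stays at block level. Its choice then ignores which page-class has arrived. It earns at most $1/2$ per round in expectation, against an optimum of $1$.

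*Unrestricted prior weight.* Take one page-class and one block, with two cells of CTRs $1/2$ and $3/4$. Let $\alpha=1/4$, and initialize on the first cell. With positive probability that cell has $S-N/4\ge1/2$ for all $N\ge1$, since this random walk has positive drift. While the second cell is untried, the first leads in the first term of (3.1) by at least $1/(2(N+\gamma))$. For fixed $N$, it trails in the second term by $o(1/\gamma)$ as $\gamma\to\infty$. So if $\gamma$ grows fast enough with $N$, the better cell is never pulled.

Any acceptance test that rejects the range $\gamma>3000$, which [11] reports as unstable, meets our condition. We make no claim about maximum likelihood fits whose accepted weights are unbounded.

Lemma A.1 can be applied once per level, so it also covers rule (3.1) nested to any finite depth. It gives no finite-time guarantee, and in deep trees the initial transient can be extremely long [3].

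## Appendix

Apply the strong law of large numbers to each cell's Bernoulli sequence. With probability one,

$$S_{ij}/N_{ij}\to p_{ij}\quad\text{for every cell pulled infinitely often.} \tag{A.1}$$

Fix such a sample path. Everything below is deterministic. Say that a set $U$ of cells *sustains* $p$ if either $N_U$ stays bounded or $\liminf S_U/N_U\ge p$.

LEMMA A.1. *Suppose all but finitely many pulls of $U$ go to an arm of highest priority (3.1). If one arm sustains $p\in(0,1]$, then $U$ sustains $p$.*

*Proof.* We may assume $N_U\to\infty$. Fix $q\in(0,p)$. The arm $W$ that sustains $p$ eventually has priority above $q$. Indeed, if $N_W$ is bounded, the second term of (3.1) tends to infinity. Otherwise the first term is at least $S_W/(N_W+G)$, whose lower limit is at least $p$.

So every sufficiently late pull of $U$ goes to an arm $V$ with priority above $q$. Multiplying by $N_V+\gamma$ shows that, just before such a pull,

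$$qN_V-S_V\ \le\ C+\sqrt{2(N_V+G)\ln(N_U+mG)} \tag{A.2}$$

with $C=G$. (This is trivial if $N_V=0$.) The left side changes only when $V$ is pulled, and then rises by at most $1$. The right side never decreases. Hence, after enlarging $C$ to cover this rise and the finitely many early pulls, (A.2) holds for every arm at all late times.

Summing over the $m$ arms gives $qN_U-S_U\le O(\sqrt{N_U\ln N_U})$. Thus $\liminf S_U/N_U\ge q$, and we let $q\uparrow p$. ∎

LEMMA A.2. *Each page-class is served at block level only finitely often.*

*Proof.* Suppose $s_i$ has infinitely many block-level rounds. In each of them, one of its blocks $B$ has $CV_B>\tau$, and some block $B'$ is chosen. Restrict attention to infinitely many such rounds with the same pair $(B,B')$. Then $N_{B'}\to\infty$. By (2.1), $S_B<\tau^{-2}$ forever, so $N_B$ is bounded, by (A.1) and the positivity of the CTRs.

Divide both priorities by $\sqrt{2\ln N_{B_+}}$, which tends to infinity. The result for $B'$ tends to $0$, while the result for $B$ is at least $N_B^{-1/2}$, which is bounded away from $0$. So $B$ eventually outranks $B'$, a contradiction. ∎

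*Proof of Theorem 3.1.* Suppose $t=N_{R_+}\to\infty$. By (A.1), a best cell of $s_i$ sustains $p_i^*$. By Lemma A.1 for the second stage, so does its row. By Lemma A.2, all but finitely many pulls of $R_+$ are made at row level, so Lemma A.1 applies again and $R_+$ sustains $p_i^*$.

By (A.1), $S_{ij}=p_{ij}N_{ij}+o(t)$ for every $j$, whether or not $N_{ij}$ is bounded. Therefore

$$0\ \le\ \sum_j(p_i^*-p_{ij})\frac{N_{ij}}t\ =\ p_i^*-\frac{S_{R_+}}t+o(1)\ \le\ o(1).$$

Each term of the sum is nonnegative, so both limits follow. ∎

*Remark.* Although the theorem does not need it, (A.2) also gives $N_{ij}=O(\ln t)$ almost surely whenever $p_{ij}<p_i^*$. If the row of $ij$ contains a best cell, let $U$ be that row and $V=\{ij\}$. Otherwise let $U=R_+$ and let $V$ be that row. Choose $q<p_i^*$ above every CTR in $V$. If $N_V\to\infty$, then (A.1) gives $qN_V-S_V\ge\delta N_V$ eventually, for some $\delta>0$. Now (A.2) forces $N_V=O(\ln t)$.
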